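# Limit Laws for the Maximum of a Random Assignment Process: Minima of Gaussian Processes and Failure of Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the fluctuations of the maximal assignment in an $n\times m$ matrix with i.i.d. entries when $n/m\to\kappa\in(0,1]$. We assume that the normalized row maximum satisfies moment bounds and has a nondegenerate limit law. This law may have atoms and gaps. The second term of the expectation is the value of a convex variational problem. Every subsequential limit of the normalized maximum is the minimum, over the solutions of that problem, of an explicit Gaussian process plus a nonrandom convex function. For each limit law of the row maximum, this gives a central limit theorem for all but countably many $\kappa$. For square matrices with any geometric distribution, the central limit theorem is false.

## 1. Introduction

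Write $[n]=\{1,\dots,n\}$, and let $(X_{ij})$ be an $n\times m$ matrix with i.i.d. entries, $m\ge n$. The *assignment process* is $S(\pi)=\sum_i X_{i\pi(i)}$, indexed by injections $\pi\colon[n]\to[m]$. We study
$$\mathcal M_{n,m}=\max_\pi S(\pi),$$
and we write $M_m$ for the maximum of one row.

The best understood case is the minimization of exponential or uniform costs. Aldous [1] proved that the mean tends to $\zeta(2)$. Wästlund [24] and Larsson [10] obtained the limit for power-law costs, and Wästlund [23] found the variance for exponential costs. Malatesta, Parisi and Sicuro [14] computed fluctuations by the replica and cavity methods. Recently Mordant [15] proved the central limit theorem for uniform costs, with variance $4\zeta(2)-4\zeta(3)$. Gaussian limits for weighted matchings in sparse graphs appear in [4, 8].

For unbounded entries, the first-order behaviour was found by Mordant and Segers [16] and by Lifshits and Tadevosian [13]. Moskalenko [17] treated rectangular matrices and proved a law of large numbers and exponential bounds. His method places $\mathcal M_{n,m}$ between two sums of independent maxima. The law of large numbers needs no smoothness and covers, for instance, geometric entries. We ask whether $\mathcal M_{n,m}$ also *fluctuates* like a sum when no smoothness is assumed.

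**Condition (A).** The law of the entries may depend on $n$, and $n/m\to\kappa\in(0,1]$. For some $a_n>0$ and $b_n$, the variables $Y_n=(M_m-b_n)/a_n$ converge in distribution to a nonconstant $Y$. Moreover, $\limsup \mathsf E(Y_n^+)^\alpha<\infty$ for some $\alpha>2$, and $\limsup\mathsf E(Y_n^-)^r<\infty$ for every $r>0$.

By [18], a fixed law with $\mathsf EX^-<\infty$ satisfies (A) if it lies in the Gumbel or a Weibull domain of attraction, or in a Fréchet domain of index above 2. We allow $n$ to run along a subsequence, which admits geometric and Poisson entries.

Under (A), Theorem 1 expresses the expectation through a convex variational problem. Theorem 2 constructs a Gaussian process $W$ on its solution set $\mathcal K$. The main result, Theorem 3, says that every subsequential limit has the form
$$\min_{s\in\mathcal K}\,\bigl(W(s)+d(s)\bigr)$$
with $d$ nonrandom. For all but countably many $\kappa$ the set $\mathcal K$ is a point, and the limit is Gaussian. Theorem 4 shows that non-Gaussian limits occur for every geometric law.

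Several ingredients have precedents. The recursion (6) is the cavity equation of [1], and Lemma 6(iii) extends the endogeny theorem of [2]. For 0–1 entries a variational formula is given in [3]. In that case the competition between rows and columns is visible in the Karp–Sipser algorithm [9, 6]. Lemma 2 uses expansion in the manner of Talagrand [22]. Lemmas 8 and 9 follow Janson's approach to graph statistics [7]. Minima of Gaussian processes over solution sets are familiar in stochastic programming [20].

## 2. The second term of the expectation

Let $g$ be the nonincreasing function on $(0,\infty)$ that maps a standard exponential variable to a variable distributed as $Y$. Put $\lambda(p)=-\log p$.

A *state* is a pair $s=(u,v)$ of nondecreasing functions in $L^2(0,1)$, normalized as follows: $v=0$ on $(0,1-\kappa)$ if $\kappa<1$, and $\int u=\int v$ if $\kappa=1$. Define
$$\Phi(s)=\int_0^1\lambda u+\frac1\kappa\int_0^1\lambda v+\int_0^1\!\!\int_0^1\!\!\int_0^\infty\bigl(g(\xi)-u(p)-v(q)\bigr)^+d\xi\,dp\,dq .$$

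**Theorem 1.** *Under (A), $\Phi$ attains its minimum $\beta$ on the set of states, and*
$$\mathsf E\mathcal M_{n,m}=n\bigl(b_n+a_n\beta+o(a_n)\bigr).$$

We denote the set of minimizers by $\mathcal K$. In all proofs $a_n=1$, $b_n=0$, and $n$ is large.

Define $g_n$ from $Y_n$ as $g$ was defined from $Y$, so that $g_n\to g$ almost everywhere. Put in each cell an independent Poisson process of intensity $1/m$ on $(0,\infty)$. A point at $\xi$ has *rank* $\xi$ and weight $g_n(\xi)$, and $X_{ij}$ is the weight of the first point in its cell. We add $n^{-2}e^{-\xi}$ to $g_n$. This changes $\mathcal M_{n,m}$ by at most $1/n$, makes $g_n$ strictly decreasing, and makes optimal assignments a.s. unique.

For a matrix $G$ with more columns than rows, define the *prices*
$$U_i=\mathcal M(G)-\mathcal M(G-i),\qquad V_j=\mathcal M(G)-\mathcal M(G-j),$$
where $i$ is a row and $j$ is a column. Then
$$U_i=\max_j\bigl(X_{ij}-V_j(G-i)\bigr),\qquad V_j=\max_i\bigl(X_{ij}-U_i(G-j)\bigr)^+.\tag{1}$$
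A *dual solution* is a pair $(x,y)$ with $y\ge0$, $x_i+y_j\ge X_{ij}$ and $\sum x_i+\sum y_j=\mathcal M(G)$.

**Lemma 1.**

1. *([5, 12]) Let $\underline U_i=\max_j(X_{ij}-V_j)$ and $\underline V_j=\max_i(X_{ij}-U_i)^+$. Then $(U,\underline V)$ and $(\underline U,V)$ are dual solutions.*
2. *([21]) Deleting a row weakly raises the other row prices and weakly lowers the column prices. Deleting a column has the opposite effects.*
3. *If $G$ has at least two more columns than rows, the following kernel on additional rows is positive semidefinite:*
$$A(r,r')=\mathcal M(G+r)+\mathcal M(G+r')-\mathcal M(G+r+r')-\mathcal M(G).$$

*Proof of part 3.* By part 2, $A\ge0$. Superimpose optimal assignments of $G+r+r'$ and $G+r''$. The rows $r$ and $r'$ start different alternating paths, and one of these avoids $r''$. Switching along it gives
$$A(r,r')\ge\min\{A(r,r''),A(r',r'')\},$$
which is the triple condition of [19]. Thus the relation $A>t$ is symmetric and transitive, so its indicator is positive semidefinite. Integrate over $t>0$. ∎

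**Lemma 2.** *Consider matrices with $n+o(n)$ rows and a larger number $N=m+o(n)$ of columns. For either dual solution $(x,y)$ of Lemma 1,*
$$\|x_i+y_j\|_\alpha\le C,\qquad \|x_i\|_\alpha+\|y_j\|_\alpha\le Cn^{1/10}.$$
*In particular, $U_1-U_2$ and $V_1-V_2$ are bounded in $L^\alpha$.*

*Proof.* Complete the matrix to a square by zero rows, with $x_i=0$. Then $x_i+y_j\ge X_{ij}$, with equality along a permutation. By (A), $\mathsf P(X<-t)^N\le C_rt^{-r}$ for each $r$.

Call a row *light* if its maximum is at most $t$. For $k\le N/8$, let $T_k$ be the least $t\ge1$ with the following property: for every set of $k$ columns, at least $2k$ light rows have an entry $\ge-t$ in these columns.

Condition on the set of light rows, and take a union bound over the $k$ columns and $2k$ exceptional rows. For $t$ above a constant this gives
$$\mathsf P(T_k>t)\le (Ct^{-\alpha})^{N/2}+\bigl(C_r(N/k)^3t^{-r/4}\bigr)^k .$$
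The first term covers the event that fewer than $N/2$ rows are light. Taking $r$ large, we get $\|T_k\|_\alpha\le C(N/k)^\varepsilon$ with $\varepsilon=1/(10\alpha)$.

Apply the definition of $T_k$ to the $k$ columns with the smallest $y_j$. It yields $2k$ light rows with $x_i\ge-T_k-y_{(k)}$. Their partners show that $y_{(2k)}\le y_{(k)}+2T_k$. Let $h$ be the largest power of two not exceeding $N/8$. Iterating,
$$\|y_{(h)}-y_{(k)}\|_\alpha\le C(N/k)^\varepsilon,\qquad k\le h.$$
The same bound holds for $x$. Also,
$$\mathsf P(x_{(h)}+y_{(h)}<-t)\le4^N\,\mathsf P(X<-t)^{h^2}\le(Ct^{-1/256})^N .$$

Put $z=y_{(h)}$. Since $\varepsilon\alpha<1$, the averages of $((x_i+z)^-)^\alpha$ and $((y_j-z)^-)^\alpha$ have bounded expectations. For matched $i,j$, the sum $(x_i+z)+(y_j-z)$ is at most the maximum of row $i$. This bounds the positive parts, and exchangeability gives the first claim. The second follows because $y_{(1)}=0$, so $\|z\|_\alpha\le CN^\varepsilon$. ∎

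**Lemma 3.** *One can remove $O(n^{1/4})$ rows and add $O(n^{1/4})$ columns so that $m-n\to\infty$ and the following holds:*
$$\text{deleting a fixed number of rows and columns changes each remaining price by }o(1)\text{ in }L^1.\tag{2}$$
*This changes $\mathcal M_{n,m}$ by $o(\sqrt n)$ in $L^2$.*

*Proof.* Let $L=\lfloor n^{1/4}\rfloor$, and consider the sizes in $[n-L,n]\times[m+L,m+2L]$. By Lemma 1, the $L^1$ change of a price under one deletion is, up to a fixed sign, a difference of expected prices at adjacent sizes. The sum of these changes over the box telescopes, and by Lemma 2 it is $O(Ln^{1/10})$. Hence the sum over some subsquare of side $\lfloor\log n\rfloor$ tends to zero. Choose the corner of this subsquare with the largest coordinates. The change in $\mathcal M$ is a signed sum of at most $3L$ prices. ∎

Condition (A) survives this change. From now on $G$ is the modified matrix, $n\times m$ is its size, and $\mathcal M=\mathcal M(G)$. Ranks are rescaled by a factor $1+o(1)$ so that each row has intensity one.

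Adding a point of rank $\xi$ to cell $(i,j)$ increases $\mathcal M$ by $(g_n(\xi)-\theta)^+$, where $\theta=\mathcal M(G)-\mathcal M(G-i-j)$. By the Mecke formula [11, Ch. 4], $\xi\mapsto\mathsf P(g_n(\xi)>\theta)$ is the density of the rank used by the optimal assignment in a given row.

**Lemma 4.** *This rank is tight, and $\mathsf E\int((g_n(\xi)-\theta)^+)^{\alpha'}d\xi\le C$ for some $\alpha'>2$.*

*Proof.* Suppose that $2\lceil\delta n\rceil$ rows use ranks above $K$. Order these rows by $x_i$, for a dual solution $(x,y)$. If $i$ is in the lower half and $i'$ in the upper half, then
$$X_{i\pi(i')}\le x_{i'}+y_{\pi(i')}<g_n(K).$$
So some block of side $\lceil\delta n\rceil$ has no point of rank at most $K$. This has probability at most $2^{n+m}e^{-K\delta^2n^2/m}$, which tends to zero for large $K$. Tightness follows.

Given $G-i$, write the distribution function of $U_i$ as $e^{-\Lambda}$. Then $\Lambda(U_i)$ is standard exponential. Since $\theta=U_i+V_j(G-i)$, formula (1) gives, for $t>0$,
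$$\mathsf E\int\mathbf 1\{g_n(\xi)-\theta>t\}\,d\xi=\mathsf E\Lambda(U_i+t)\le\mathsf E\Bigl[(1+\Lambda(U_i))\bigl(1-e^{-\Lambda(U_i+t)}\bigr)\Bigr].$$
The last factor has mean $\mathsf P(U_i'-U_i>t)$, where $U_i'$ corresponds to an independent copy of row $i$. In the matrix containing both copies, the prices of these two rows differ by exactly $U_i'-U_i$. So this mean is $O(t^{-\alpha})$ by Lemma 2. By Hölder's inequality the displayed quantity is $O(t^{-\alpha''})$ for every $\alpha''<\alpha$. ∎

The Poincaré inequality [11, Ch. 18] now gives
$$\operatorname{Var}\mathcal M\le Cn,\qquad \mathsf E\operatorname{Var}(\mathcal M\mid G-i)\le C.\tag{3}$$

Let $\bar U,\bar V$ be the average prices. Put $z=0$ if $\kappa<1$, and $z=(\bar V-\bar U)/2$ if $\kappa=1$. Let $s_n=(u_n,v_n)$ be the empirical quantile functions of $(U_i+z)$ and $(V_j-z)$. By (2), for fixed sets $I$ of rows and $J$ of columns,
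$$\mathcal M(G)-\mathcal M(G-I-J)=\sum_{I}U_i+\sum_JV_j+o_{\mathsf P}(1).\tag{4}$$

Below, $(\xi_k)$ is a Poisson process of rate one on $(0,\infty)$, and $P,Q,P_k,Q_k$ are independent uniform variables. A *row test* is a bounded function $\psi$ of $(\xi_k)$ with mean zero. Write $G^-$ for $G$ without its first row $r_1$, and set
$$J_n^\psi=\mathsf E[\psi(r_1)\mathcal M\mid G^-],\qquad j_\psi(s)=\mathsf E\Bigl[\psi\cdot\max_k\bigl(g(\xi_k)-v(Q_k)\bigr)\Bigr].\tag{5}$$

**Lemma 5.** *The sequence $s_n$ is tight in $L^2\times L^2$. Suppose that $s_n\Rightarrow s=(u,v)$ along a subsequence. Then almost surely $s$ is a state and*
$$u(P)\overset d=\max_k\bigl(g(\xi_k)-v(Q_k)\bigr),\qquad v(Q)\overset d=\max_k\bigl(g(\xi_k/\kappa)-u(P_k)\bigr).\tag{6}$$
*Here the second maximum also includes $0$ when $\kappa<1$, and both maxima are attained. Moreover, $(s_n,J_n^\psi)\Rightarrow(s,j_\psi(s))$ and $\liminf\mathsf E\mathcal M/n\ge\mathsf E\Phi(s)$.*

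*Proof.* By Lemma 2, $U_1-\bar U$ and $V_1-\bar V$ are bounded in $L^\alpha$. By Lemma 4, outside an event of small probability, the maximum (1) for $U_1$ may be restricted to points of rank at most $K$. These points lie in independent uniform columns and are independent of $G^-$. Together with (2), this shows that $U_1+\bar V$ is tight, and hence so is $\bar U+\bar V$.

If $\kappa<1$, then $\bar V$ is tight as well, because $m-n$ columns have price zero. Bounded sets of monotone functions in $L^\alpha$ are relatively compact in $L^2$. So $s_n$ is tight and its limits are states.

By exchangeability, $(s_n,U_1+z)\Rightarrow(s,u(P))$. By (2), we may replace $s_n$ and $z$ by their values for $G^-$. Pass to the limit in the restricted maximum, and then let $K\to\infty$. This gives the first relation in (6), with the maximum attained.

The second relation is proved in the same way. When $\kappa=1$, a given column is used with probability tending to one, so the term $0$ disappears. The argument also gives the limit of $J_n^\psi$. Indeed, in (5) we may replace $\mathcal M$ by the uniformly integrable variable $U_1-\bar U(G^-)$.

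If the largest point of a Poisson process has distribution function $F$, the second largest has distribution function $F(1-\log F)$. So the second maxima in (6) have means $\int\lambda u$ and $\int\lambda v$, where the term $0$ is counted twice. The Mecke formula for the gap between the first two maxima gives
$$\int v-\int\lambda v=\kappa\iiint(g-u-v)^+,\qquad\text{so}\qquad\Phi(s)=\int\lambda u+\frac1\kappa\int v.\tag{7}$$

By Lemma 1,
$$\mathsf E\mathcal M/n=\mathsf E(\underline U_1+V_1)+(m/n-1)\,\mathsf E\bar V.$$
If row 1 uses column $j_1$, then
$$\underline U_1=X_{1j_1}-V_{j_1}=\max_{j\ne j_1}\bigl(X_{1j}-V_j(G^--j_1)\bigr).$$
Restrict again to ranks at most $K$ and apply (2). Every limit of $\underline U_1+V_1$ then stochastically dominates the sum of $v(Q)$ and the second maximum in the first relation of (6). Lemma 2 supplies uniform integrability. The term $(m/n-1)\mathsf E\bar V$ has lower limit at least $(1/\kappa-1)\mathsf E\int v$. Now apply (7). ∎

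*Proof of Theorem 1.* Let $\mathcal W$ be the set of functions $w\ge0$ on $(0,1)^2$ that are nonincreasing in each variable and satisfy, almost everywhere,
$$\int w\,dq=\lambda(p),\qquad\int w\,dp=\lambda_\kappa(q):=\kappa^{-1}\lambda\bigl(\max(q,1-\kappa)\bigr).$$
Put $\Psi(w)=\iint\int_0^{w}g$. For every state,
$$\Phi(s)-\Psi(w)=\iiint\bigl[(g-u-v)^+-(g-u-v)\mathbf 1\{\xi<w\}\bigr]\ge0.\tag{8}$$

Suppose first that $g$ is strictly decreasing. For a limit state $s$, let $w(p,q)$ be the Lebesgue measure of $\{\xi:g(\xi)>u(p)+v(q)\}$. The laws in (6) have no atoms, except for an atom of $v(Q)$ at zero of some mass $q_0$. Hence
$$\int w\,dq=\lambda(p),\qquad \kappa\int w\,dp=\lambda(\max(q,q_0)).$$
Comparing total masses gives $q_0=1-\kappa$, so $w\in\mathcal W$.

By (4), $\theta\Rightarrow u(P)+v(Q)$. So the density of the rank used in row 1 converges a.e. to the probability density $\mathsf P(\xi<w(P,Q))$. The weight used is at most the row maximum. Fatou's lemma therefore gives
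$$\limsup\mathsf E\mathcal M/n\le\sup_{\mathcal W}\Psi .$$
For general $g$, apply this to $g_n+\varepsilon e^{-\xi}$ and let $\varepsilon\to0$.

Together with Lemma 5 and (8), this shows that $\mathsf E\mathcal M/n\to\inf\Phi=\sup\Psi$. It also shows that *every limit of $s_n$ lies in $\mathcal K$ almost surely*. ∎

## 3. The Gaussian process on the optimal states

For $s=(u,v)$ and $s'=(u',v')$ in $\mathcal K$, define
$$R(s,s')=\operatorname{Cov}\bigl(u(P),u'(P)\bigr)+\frac1\kappa\operatorname{Cov}\bigl(v(Q),v'(Q)\bigr)-\iiint(g-u-v)^+(g-u'-v')^+ .$$

**Theorem 2.** *Under (A), the set $\mathcal K$ is convex and compact in $L^2\times L^2$. The function $R$ is the covariance of a continuous centered Gaussian process $W$ on $\mathcal K$, and $R(s,s)>0$.*

*For a given law of $Y$, the set $\mathcal K$ is a single point for all but countably many $\kappa$. If the support of $Y$ is an interval, it is a single point for every $\kappa$.*

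We first note that $\Psi$ has a maximizer. On $\mathcal W$ we have $w\le\lambda(p)/q$, and the marginals are fixed. So $\mathcal W$ is compact in $L^1$ by Helly's theorem. Fatou's lemma, applied to (8) with $u+v$ equal to the constant $g(1)$, shows that $\Psi$ is upper semicontinuous.

Fix a maximizer $w$. By (8), a state belongs to $\mathcal K$ exactly when, for almost every $(p,q)$,
$$g(\xi)\ge u(p)+v(q)\ \text{ for }\xi<w(p,q),\qquad g(\xi)\le u(p)+v(q)\ \text{ for }\xi>w(p,q).\tag{9}$$
This lets us solve (6) for all optimal states with one recursion.

A *row label* is a uniform variable $P$. A *column label* is a uniform variable $Q$ whose values below $1-\kappa$ are identified with $0$. Neither $w$ nor $v$ distinguishes these values. With $\sup\emptyset=0$, put
$$\hat P(\xi,q)=\sup\{p:\xi<w(p,q)\},\qquad\hat Q(\xi,p)=\sup\{q:\xi<w(p,q)\}.$$
In the *Poisson tree*, rows and columns alternate. The ranks of the edges from a vertex to its children form a Poisson process, of rate $1$ at a row and rate $\kappa$ at a column.

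**Lemma 6.**

(i) *The recursion $P=\max_k\hat P(\xi_k,Q_k)$, $Q=\max_k\hat Q(\xi_k/\kappa,P_k)$ preserves the laws of the labels.*

(ii) *Let $s\in\mathcal K$. For almost every $(\xi,Q)$, the number $g(\xi)-v(Q)$ equals $u(\hat P(\xi,Q))$ if $\hat P>0$, and is at most $u(0+)$ otherwise. The same holds with rows and columns exchanged.*

(iii) *In the stationary labelling of the Poisson tree given by (i), the labels are measurable functions of the ranks.*

*Proof.* The number of values $\hat P(\xi_k,Q_k)$ above $p$ is Poisson with mean $\int w\,dq=\lambda(p)$. For columns the mean is $\kappa\lambda_\kappa(q)$. This proves (i).

By (9), $g(\xi)-v(Q)$ is at least $u(p)$ for $p<\hat P$ and at most $u(p)$ for $p>\hat P$. The positive values of $\hat P$ have an absolutely continuous intensity, so they avoid the jumps of $u$. This proves (ii).

For (iii), take two labellings that are conditionally independent given the ranks. For $p\in(0,1)$ and $q>1-\kappa$, put
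$$\delta(p)=p-\mathsf P(P\vee P'\le p)=\mathsf P(P\wedge P'\le p)-p,$$
and define $\eta(q)$ in the same way from $Q,Q'$. The recursion gives
$$-\log\Bigl(1-\frac{\delta(p)}p\Bigr)=\mathsf E\bigl[w(p,Q\wedge Q')-w(p,Q)\bigr],$$
$$-\log\Bigl(1-\frac{\eta(q)}q\Bigr)=\kappa\,\mathsf E\bigl[w(P\wedge P',q)-w(P,q)\bigr].$$
Integrate these identities, using the marginals of $w$:
$$\int_0^1-\log\Bigl(1-\frac\delta p\Bigr)dp=\frac1\kappa\int_{1-\kappa}^1\frac\eta q\,dq\le\frac1\kappa\int_{1-\kappa}^1-\log\Bigl(1-\frac\eta q\Bigr)dq\le\int_0^1\frac\delta p\,dp\le1.$$
Since $-\log(1-x)>x$ for $x>0$, both $\delta$ and $\eta$ vanish. So the two labellings coincide. ∎

Fix the orthonormal basis of $L^2(0,\infty)$ formed by the Haar systems of the intervals $(k-1,k]$. A *marked tree* $T$ is a finite tree of alternating rows and columns, with at least one edge and a basis function $\varphi_e$ on each edge. Let $r(T)$, $c(T)$, $e(T)$ and $\operatorname{aut}T$ count its rows, columns, edges and automorphisms.

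Give the vertices independent labels. For a set $B$ of edges with ranks $\xi_e$, let
$$\mu_B(s)=\max_{N}\sum_{ij\in N}\bigl(g(\xi_{ij})-u(P_i)-v(Q_j)\bigr),$$
where $N$ ranges over the matchings in $B$, including the empty one. Define
$$h_T(s)=\Bigl(\frac{\kappa^{r(T)-1}}{\operatorname{aut}T}\Bigr)^{1/2}\int\mathsf E\sum_{B\subset T}(-1)^{e(T)-|B|}\mu_B(s)\ \prod_e\varphi_e(\xi_e)\,d\xi_e.\tag{10}$$
Let $h(s)$ be the vector of these numbers, indexed by isomorphism classes of marked trees.

We write $D$ for the operator that takes the increment of a function when one point is added. For a row test $\psi$ and a tree $T$ with one row and $k$ columns, put
$$\eta^\psi_T=(\operatorname{aut}T)^{-1/2}\int\mathsf ED^k\psi\,\prod_e\varphi_e(\xi_e)\,d\xi_e .$$
Put $\eta^\psi_T=0$ for all other trees.

**Lemma 7.** *The map $h\colon\mathcal K\to\ell^2$ is affine, and*
$$\langle h(s),h(s')\rangle=R(s,s'),\qquad\langle h(s),\eta^\psi\rangle=j_\psi(s).$$
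*The functions $j_\psi$ separate the points of $\mathcal K$. In particular, $h$ is injective.*

*Proof.* Root each component of $B$. Call $u(P_i)$ or $v(Q_j)$ the *field* of a vertex. Define its *message* as the maximum of its field and of the numbers $g(\xi_e)-(\text{message of the child})$. Then $\mu_B$ is the sum over the vertices of message minus field.

By Lemma 6(ii) and induction from the leaves, each message almost everywhere equals $u$ or $v$ evaluated at a label that does not depend on $s$. Hence $h$ is affine.

We use the Fock space formula [11, Ch. 18]. For a square-integrable function $F$ of a Poisson process,
$$\mathsf EF^2=\sum_{k\ge0}\frac1{k!}\int(\mathsf ED^kF)^2.$$
By Lemma 6(iii), $u(P)$ is a function of the Poisson tree rooted at a row. Condition it on finitely many generations. Apply the formula at the root, then inside each added subtree, and so on. Finally let the number of generations grow.

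This expresses $\operatorname{Var}u(P)$ as a sum over finite rooted trees. The kernel of a tree is the alternating sum, over its edge subsets $B$, of the expected message at the root. That message differs from $\mu_B$ by a term that does not depend on the edges at the root. So the kernel is the one in (10).

The same argument applies to $v(Q)$. It also applies to $(g(\xi)-u(P)-v(Q))^+$, which is the increment of $\mu_B$ when two rooted trees are joined by an edge. Summing over the positions of the root gives
$$\operatorname{Var}u(P)=\sum_Tr(T)h_T^2,\qquad\frac1\kappa\operatorname{Var}v(Q)=\sum_Tc(T)h_T^2,\qquad\iiint\bigl((g-u-v)^+\bigr)^2=\sum_Te(T)h_T^2 .$$
Every tree has $r+c-e=1$, so $R(s,s)=\|h(s)\|^2$.

By (9), $(g-u-v)^+=(g-u-v)\mathbf 1\{\xi<w\}$ almost everywhere. So $R$ is affine in each argument, and polarization gives the first identity. The second is the polarized Fock space formula for the ranks in one row.

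Now suppose $j_\psi(s)=j_\psi(s')$ for all $\psi$. Then the conditional means, given $(\xi_k)$, of the first maxima in (6) for $s$ and $s'$ differ by a constant $a$. By absolute continuity, this remains true when the intensity on $(0,K]$ is raised to an integer $k$. Letting $K\to\infty$, monotone convergence gives
$$\int(u-u')\,kp^{k-1}dp=a\qquad\text{for all }k\ge1.$$
Thus $u-u'=a$. Lemma 6(ii) gives $v-v'=-a$, and the normalization forces $a=0$. ∎

*Proof of Theorem 2.* By (9), $\mathcal K$ is closed and convex. For compactness it suffices to bound it in $L^\alpha$.

From (9) and the marginals of $w$,
$$u(p)+v(\tfrac12)\ge g(4\lambda(p)),\qquad v(q)+u(\tfrac12)\ge g(4\lambda_\kappa(q)).$$
The negative parts of the right sides have all moments, since (A) gives $g(\xi)\ge-C_\varepsilon e^{\varepsilon\xi}$ for every $\varepsilon>0$.

By Lemma 6, $u(P)=g(\xi_*)-v(Q_*)$, where $*$ denotes the maximizing child. The label $Q_*$ has density $\lambda_\kappa$ with respect to the law of $Q$, and $g(\xi_*)\le g(\min_k\xi_k)$. Hence $(u-u(\frac12))^+$ is bounded in $L^\alpha$, and likewise $(v-v(\frac12))^+$.

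Choose a small $\varepsilon$ with $w(\frac34,2\varepsilon)>0$ and $w(2\varepsilon,\frac34)>0$. By (9), $u(\frac12)+v(\varepsilon)$ and $u(\varepsilon)+v(\frac12)$ are bounded above on $\mathcal K$, while $u(\varepsilon)+v(\varepsilon)$ is bounded below. So $u(\frac12)+v(\frac12)$ is bounded. With the normalization, these estimates bound $u$ and $v$ in $L^\alpha$.

Let $\gamma=(\gamma_T)$ be independent standard Gaussian variables, and put $W(s)=\sum_T\gamma_Th_T(s)$. By Lemma 7, $W$ has covariance $R$, and
$$\|h(s)-h(s')\|^2\le\|u-u'\|_2^2+\kappa^{-1}\|v-v'\|_2^2 .$$
Uniformly bounded monotone functions have $L^2$ metric entropy $O(1/\varepsilon)$. Members of $\mathcal K$ are bounded by $C\min(p,1-p)^{-1/\alpha}$ with $\alpha>2$. Summing over dyadic intervals near the endpoints shows that $\mathcal K$ also has entropy $O(1/\varepsilon)$. By Dudley's theorem $W$ is continuous, and by the Itô–Nisio theorem its series converges uniformly a.s.

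If $h(s)=0$, the one-edge trees give $u+v\ge g(0+)$ almost everywhere. Since $w$ is unbounded, (9) then makes $g$ constant, contrary to (A). So $R(s,s)>0$.

Let $\kappa<1$. The inequality $\Phi\ge\Psi$ holds for all pairs with $v\ge0$, because $\lambda/\kappa\ge\lambda_\kappa$. Thus $\beta$ is the infimum of $\Phi$ over a set that does not depend on $\kappa$. It is therefore concave in $1/\kappa$, and $\int\lambda v$ is a supergradient for each $s\in\mathcal K$. Outside a countable set of $\kappa$, this integral is constant on $\mathcal K$.

By (9), if $s,s'\in\mathcal K$ then $(u\wedge u',v\vee v')\in\mathcal K$. Constancy of $\int\lambda v$ thus forces $v=v'$, and then $u=u'$ by Lemma 6.

Finally, if the support of $Y$ is an interval, then $g$ is continuous, and (9) gives $u+v=g(w)$ on $\{w>0\}$. Almost every horizontal or vertical section of this set is a nonempty initial interval. So $u$ and $v$ are determined up to opposite constants, which the normalization fixes. ∎

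## 4. Limit laws

Put $Z_n=(\mathcal M_{n,m}-\mathsf E\mathcal M_{n,m})/(a_n\sqrt n)$.

**Theorem 3.** *Assume (A). Every subsequence has a further subsequence along which*
$$Z_n\Rightarrow\min_{s\in\mathcal K}\bigl(W(s)+d(s)\bigr),$$
*with convergence of variances. Here $d\colon\mathcal K\to(-\infty,\infty]$ is nonrandom, convex and lower semicontinuous.*

*The minimum is almost surely attained at a single point $s^*$. The limit has positive variance, and it is Gaussian if and only if $s^*$ is nonrandom.*

**Corollary.** *If (A) holds and $\mathcal K=\{s\}$, then $Z_n\Rightarrow\mathcal N(0,R(s,s))$. For a given $Y$ this covers all but countably many $\kappa$. It covers every $\kappa\in(0,1]$ if the support of $Y$ is an interval.*

For uniform entries and $\kappa=1$, we have $g(\xi)=-\xi$ and $u(p)=v(p)=\log\frac p{1-p}$. Then $R(s,s)=4\zeta(2)-4\zeta(3)$, in agreement with [15].

The proof has three steps. We write the limit of $Z_n$ as a function of Gaussian tree counts. We then show that its gradient lies in $h(\mathcal K)$. Finally we show that it is concave.

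Let $\chi_{e,\varphi}$ be the compensated Poisson integral of $\varphi$ in cell $e$. A *placement* of a marked tree or forest maps its rows and columns injectively to those of $G$. Define
$$\gamma_{n,T}=\bigl(n\kappa^{r(T)-1}\operatorname{aut}T\bigr)^{-1/2}\sum_{\text{placements}}\ \prod_e\chi_{e,\varphi_e}.$$
For a marked forest $F$, define $\gamma_{n,F}$ by the same sum, normalized by the product of the factors of its components.

For a polynomial $H$ in finitely many coordinates, define $H_{n,T}$ by multiplying each term of $\gamma_{n,T}$ by $H(\gamma_n^{\rm out})$. Here $\gamma_n^{\rm out}$ counts only the placements that are vertex-disjoint from that term.

**Lemma 8.** *We have $\gamma_n=(\gamma_{n,T})_T\Rightarrow\gamma$, with convergence of all joint moments. Up to $o(1)$ in $L^2$, $\gamma_{n,F}$ is the Wick product of the $\gamma_{n,T}$ over the components of $F$, and*
$$H_{n,T}=\gamma_{n,T}H(\gamma_n)-\partial_TH(\gamma_n).$$

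*Proof.* Expand the expectation of a product of $k$ tree sums. A term vanishes unless each of its cells is used at least twice, and each cell contributes a factor $O(1/n)$. So unions with $k'$ connected components contribute $O(n^{k'-k/2})$.

Every component contains at least two trees. In the limit, therefore, the trees coincide in pairs, and their marks agree by orthonormality. This is Wick's formula. Requiring two trees to be disjoint removes exactly the pairings that join them. Applying this rule to the squared differences proves the $L^2$ statements. ∎

Pass to a subsequence along which $(Z_n,\gamma_n,s_n)\Rightarrow(Z,\gamma,s)$.

**Lemma 9.** *The variables $Z_n^2$ are uniformly integrable, and $Z=f(\gamma)$ for a measurable function $f$. In the Gaussian Sobolev sense,*
$$\nabla f=\mathsf E[h(s)\mid\gamma]\in h(\mathcal K).\tag{11}$$

*Proof.* Expand $Z_n$ in Poisson chaos. By Lemma 4, $\mathsf E\|DZ_n\|^2\le C$. So the orders above $k$ have total variance at most $C/k$.

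Let $\Pi$ be the projection onto step functions on a fine dyadic grid of $(0,K]$, where $K$ is a power of two. Applying $\Pi$ to every rank variable of every kernel causes a squared error of at most
$$\mathsf E\bigl\|(I-\Pi)(g_n-\theta)^+\bigr\|_{L^2(0,\infty)}^2 .$$
For large $K$, the part outside $[1/K,K]$ is uniformly small by Lemma 4 and Hölder's inequality. On $[1/K,K]$ the function is monotone with uniformly bounded oscillation. So that part is small when the grid is fine.

By duality, adding a finite set of points increases $\mathcal M$ by at most
$$\sum\bigl(g_n(\xi_{ij})-U_i-\underline V_j\bigr)^+.\tag{12}$$
Consider the $j$-tuples of points of rank at most $K$ whose cells form a cycle. Two points in one cell count as a cycle. These tuples have intensity measure $O(1)$. By (12) and Lemma 2, the integral of $\mathsf E(D^jZ_n)^2$ over them is $O(1/n)$. So the retained chaos terms that contain a cycle have total variance $O(1/n)$.

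By permutation invariance, what remains is a linear combination of finitely many $\gamma_{n,F}$. These are orthogonal, with norms bounded below, so the coefficients are bounded. By Lemma 8, $Z_n$ is thus approximated in $L^2$, as closely as we wish, by polynomials in $\gamma_n$ from a bounded finite-dimensional family. This proves the first two claims.

By the Mecke formula,
$$\mathsf E[Z_nH_{n,T}]=(1+o(1))\Bigl(\frac{\kappa^{r(T)-1}}{\operatorname{aut}T}\Bigr)^{1/2}\int\mathsf E\bigl[D_T\mathcal M\cdot H(\gamma_n^{\rm out})\bigr]\prod_e\varphi_e(\xi_e)\,d\xi_e,$$
where $D_T$ is the iterated difference along one placement. We may replace $\gamma_n^{\rm out}$ by $\gamma_n$.

Adding the points of $B\subset T$ increases $\mathcal M$ by
$$\max_N\Bigl[\sum_{e\in N}g_n(\xi_e)+\mathcal M(G-N)-\mathcal M(G)\Bigr],$$
where $N$ ranges over the matchings in $B$, and $G-N$ omits the vertices of $N$. Given the permutation-invariant statistics $(\gamma_n,s_n)$, the shifted prices at the vertices of $T$ are sampled without replacement from $s_n$. By (4), the increase therefore converges to $\mu_B(s)$ jointly with $(\gamma_n,s_n)$.

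The bound (12) justifies passing to expectations, and we obtain
$$\mathsf E\bigl[f(\gamma)\bigl(\gamma_TH(\gamma)-\partial_TH(\gamma)\bigr)\bigr]=\mathsf E[h_T(s)H(\gamma)].$$
This identifies the gradient. It lies in $h(\mathcal K)$ because that set is convex and compact. ∎

Enumerate the marked trees and let $f_N=\mathsf E[f\mid\gamma_1,\dots,\gamma_N]$. By (11), each $f_N$ is Lipschitz.

**Lemma 10.** *Each $f_N$ is concave, and $\nabla f=h(s)$ almost surely.*

*Proof.* **Step 1: tilting a few rows.** Fix $\delta>0$ and a row test with $|\psi|\le1$, and write $\eta=\eta^\psi$. Include each row in a set $I$ independently with probability $\delta/\sqrt n$. For $|t|\le\delta$, form $G_t$ by replacing the rows of $I$ with fresh rows of density $1+t\psi/\delta$. We claim that
$$\gamma_{n,T}(G_t)-\gamma_{n,T}(G)\to t\eta_T\quad\text{in }L^1.\tag{13}$$

Only placements meeting $I$ matter. In $G$ they contribute variance $O(n^{-1/2})$. In $G_t$, where each row has density at most 2, there are three cases.

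- Placements that also use a row outside $I$ are orthogonal unless they share a cell. Their contribution has second moment $O(n^{-1/2})$.
- Placements with at least two rows, all in $I$, contribute $O(n^{-1/2})$ in $L^1$.
- Placements with one row give a sum of i.i.d. terms over $I$. It tends to $t\eta_T$ by the law of large numbers and the Mecke formula.

This proves (13).

Let $\phi_n(t)=n^{-1/2}\bigl(\mathsf E[\mathcal M(G_t)\mid G,I]-\mathsf E\mathcal M\bigr)$. Its second derivative is a positive multiple of a sum of conditional expectations of $\psi(r_i)\psi(r_{i'})\mathcal M$, in which rows $i\ne i'$ have the original law. By Lemma 1, $\phi_n$ is concave.

Unconditionally, the rows of $G_t$ are i.i.d. with density $1+t\psi/\sqrt n$. So the density of $G_t$ with respect to $G$ is bounded in $L^2$. The $L^2$ approximation of $Z_n$ by $f_N(\gamma_n)$ therefore remains valid in $L^1$ for $G_t$. With (13), this gives
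$$\phi_n(t)\Rightarrow f(\gamma+t\eta),$$
jointly for finitely many $t$ and with $(\gamma_n,s_n)$. Since $\delta$ is arbitrary, every row test satisfies
$$f(\gamma+\eta^\psi)+f(\gamma-\eta^\psi)\le2f(\gamma)\quad\text{a.s.}\tag{14}$$

**Step 2: all directions.** The functions $j_\psi+\text{const}$ are continuous and affine on $\mathcal K$, and they separate its points. They are therefore uniformly dense among the continuous affine functions. Indeed, a signed measure annihilating them is a multiple of a difference of two probability measures with the same barycenter.

Given a finitely supported vector $\eta'$, choose $\psi$ and $a$ with $|\langle h,\eta'-\eta^\psi\rangle-a|\le\varepsilon$ on $\mathcal K$. By (11),
$$|f(\gamma\pm\eta')-f(\gamma\pm\eta^\psi)\mp a|\le\varepsilon\quad\text{a.s.}$$
Hence (14) holds for $\eta'$ as well, and every $f_N$ is concave.

**Step 3: the state is a function of $\gamma$.** By concavity, $\phi_n'(0)$ lies between difference quotients of $\phi_n$. Step 1 thus gives $\phi_n'(0)\Rightarrow\langle\nabla f,\eta\rangle$, jointly with the other variables.

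Condition on $I$ and number its rows $1,\dots,L$. Let $\mathcal F_k$ be generated by the rows outside $I$ and the rows $2,\dots,k$. Put $J_k=\mathsf E[\psi(r_1)\mathcal M\mid\mathcal F_k]$. Then
$$\phi_n'(0)=\frac{L}{\delta\sqrt n}\,J_1,\qquad J_L=J_n^\psi\Rightarrow j_\psi(s).$$

Let $A_k(r_1,r_k)$ be the kernel $-\mathsf E[\mathcal M\mid\mathcal F_{k-1},r_1,r_k]$, centered in both variables. It is positive semidefinite by Lemma 1, and $J_k-J_{k-1}=-(A_k\psi)(r_k)$. So the martingale $(J_k)$ has predictable quadratic variation
$$\sum_k\|A_k\psi\|^2\le\max_k\|A_k\|_{\rm HS}\cdot\sum_k\langle\psi,A_k\psi\rangle .$$

We have $\|A_k\|^2_{\rm HS}\le\mathsf E[\operatorname{Var}(\mathcal M\mid G^-)\mid\mathcal F_{k-1}]$. By (3) and Doob's inequality, the first factor is tight, uniformly in $n$ and $\delta$. By (3) and Bessel's inequality for the products $\psi(r_i)\psi(r_{i'})$,
$$\mathsf E\langle\psi,A_k\psi\rangle=-\mathsf E[\psi(r_1)\psi(r_2)\mathcal M]\le Cn^{-1/2}.$$
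So the second factor has mean at most $C\delta$.

Stopping the martingale shows that $J_L-J_1\to0$ in probability as $\delta\to0$, uniformly in large $n$. Since $L/(\delta\sqrt n)\to1$, we conclude that $j_\psi(s)=\langle\nabla f,\eta^\psi\rangle$ a.s. Countably many $j_\psi$ separate the points of $\mathcal K$. So $s$ is a function of $\gamma$, and (11) becomes $\nabla f=h(s)$. ∎

*Proof of Theorem 3.* For $s'\in\mathcal K$, put
$$d_N(s')=\sup_{x\in\mathbb R^N}\Bigl(f_N(x)-\sum_{T\le N}x_Th_T(s')\Bigr).$$
These functions are convex and lower semicontinuous. They increase with $N$, because $f_N$ is an average of $f_{N+1}$ over a centered coordinate. Let $d$ be their limit.

The function $f_N$ is concave, and its gradient lies in the projection of $h(\mathcal K)$. Hence
$$f_N(\gamma)=\min_{s'\in\mathcal K}\Bigl(\sum_{T\le N}\gamma_Th_T(s')+d_N(s')\Bigr).$$
The sums converge uniformly to $W$, and $\mathcal K$ is compact. Therefore $f(\gamma)=\min(W+d)$.

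If $s'$ is a minimizer, then $h(s')$ is a supergradient of $f$ in each coordinate. So $h(s')=\nabla f=h(s)$. By injectivity of $h$, the minimizer $s^*$ is unique and equals the limit $s$ of the empirical states.

The first Gaussian chaos gives $\operatorname{Var}f\ge\|\mathsf E\nabla f\|^2=R(\mathsf Es,\mathsf Es)>0$.

If $s$ is nonrandom, then $f=W(s)$ is Gaussian. Conversely, suppose that $f$ is Gaussian. Whenever $d(s')<\infty$, comparing lower tails in $f\le W(s')+d(s')$ gives $\|h(s')\|^2\le\operatorname{Var}f$. Thus $\mathsf E\|\nabla f\|^2\le\operatorname{Var}f$. This is the equality case of the Gaussian Poincaré inequality. So $\nabla f$ is constant, and $s$ is nonrandom. ∎

## 5. Geometric entries

**Theorem 4.** *Let $0<\rho<1$ and $\mathsf P(X>k)=\rho^k$ for $k=0,1,\dots$, with $X$ integer-valued. Then $\operatorname{Var}\mathcal M_{n,n}$ is of order $n$, but*
$$\frac{\mathcal M_{n,n}-\mathsf E\mathcal M_{n,n}}{\sqrt{\operatorname{Var}\mathcal M_{n,n}}}$$
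*does not converge to the normal law.*

*Proof.* Take $a_n=1$ and integers $b_n$ such that $n\rho^{b_n}$ stays in a compact subset of $(0,\infty)$. All moments of $Y_n$ are bounded. Along any subsequence with $n\rho^{b_n}\to c$, Condition (A) holds with
$$\mathsf P(Y\le x)=\exp(-c\rho^{\lfloor x\rfloor}).$$
The claim about the variance follows from Theorem 3.

Suppose that the central limit theorem holds. Then every limit $s$ of the empirical states is nonrandom, and
$$h_T(s)=\lim\mathsf E[Z_n\gamma_{n,T}].\tag{15}$$
Changing the size by $O(n^{1/4})$ changes both $Z_n$ and $\gamma_{n,T}$ by $o(1)$ in $L^2$. So (15) may be computed in the original square matrix. Since $h$ is injective, this has two consequences: the limit states along $n$ and along $n+1$ agree, and transposition gives $u=v$.

Prices are integers, up to the tie-breaking error. So $u$ takes values in some coset $z+\mathbb Z$, and $v$ takes values in $-z+\mathbb Z$. As $u=v$, the values of $u$ lie either in $\mathbb Z$ or in $\frac12+\mathbb Z$. Put
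$$\tau_n=(-1)^{b_n}\,\mathsf E\int_0^1\cos\bigl(2\pi u_n(p)\bigr)dp .$$
Raising $b_n$ by one lowers $u_n$ by $\frac12$, so $\tau_n$ does not depend on $b_n$. Its limit points lie in $\{-1,1\}$, and $\tau_{n+1}-\tau_n\to0$. Hence $\tau_n$ converges.

We now compare the two types of state. Let
$$\omega(t)=\sum_{k\in\mathbb Z}t\rho^ke^{-t\rho^k}.$$
For an integer-valued state with $u=v$, equation (6) gives
$$\mathsf P(u(P)\le k)=e^{-t\rho^k},\qquad t=c\,\mathsf E\rho^{u(P)}.$$
Summation by parts turns the second relation into
$$c=\frac{t^2}{(1-\rho)\,\omega(t)}.\tag{16}$$
Since $\omega(t)/t$ decreases, (16) defines a smooth increasing bijection $t=t(c)$ of $(0,\infty)$.

By (7), the value of $\Phi$ at this state is $B(c)=2\int u-\omega(t)$. Using $d(\int u)/d\log t=\omega(t)$ and (16), we find
$$\frac{dB}{d\log c}=\omega(t(c)).$$
Adding one to all entries shows that the half-integer state with $u=v$ has value $B(c/\rho)-1$.

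Suppose that these two values agreed for all $c$. Differentiating would give $\omega(t(c/\rho))=\omega(t(c))$. Then (16) would give $t(c/\rho)=t(c)/\sqrt\rho$. So the function $x\mapsto\omega(e^x)$, which has period $L=\log(1/\rho)$, would also have period $L/2$. This is impossible, because its first Fourier coefficient is
$$L^{-1}\,\Gamma(1-2\pi i/L)\ne0 .$$

So for some $c_0$ the two values differ, and only one of the two types can lie in $\mathcal K$. Take $n=\lfloor c_0\rho^{-k}\rfloor$ and $b_n=k$. Along this sequence, $\tau_n=(-1)^k(\sigma+o(1))$ with a fixed sign $\sigma$. This contradicts the convergence of $\tau_n$. ∎

## 6. Conclusion

Under (A), the maximal assignment has Gaussian fluctuations exactly when the limiting distribution of its prices is nonrandom. Otherwise the noise of order $\sqrt n$ selects among several optimal states.

Theorem 3 identifies $\mathcal K$ and $W$, but it does not compute $d$. That would require comparing the competing states to precision $o(\sqrt n)$. The non-Gaussian examples given here are all square. It would be interesting to determine which ratios $\kappa<1$ can be exceptional.
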